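\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\qq}{\mathcal{Q}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\env}[2]{{}^{#1}\!{#2}}
\newcommand{\cocomp}{\mathbin{\overset{\gamma}{\blacklozenge}}}
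\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\tr}{tr}

\title{Unmixing Proximal Expectations and Proximal Compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal expectation merges a family of convex functions into one
function, which depends on a parameter. We ask whether the family can be
recovered by letting the parameter vary. In a separable Hilbert space of
dimension at least two, a generic finite family can: its size, its weights,
and its members (up to additive constants) are determined, even among
infinite families. In finite dimension, a generic smooth family is likewise
determined among finite families. On the real line we find every ambiguity
between finite families. Apart from exchanges at crossing points, all of them
come from the eigenvalues of symmetric matrix pencils. This gives a necessary
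and sufficient condition for identifiability on the line, and a uniqueness
theorem for proximal cocompositions of separable functions.
\end{abstract}

\noindent\textbf{MSC classification.} 14P05, 15A22, 47H05, 49J52, 52A41.

\section{Introduction}

In all that follows, $\HH$ is a separable real Hilbert space with scalar
product $\scal{\cdot}{\cdot}$, $\qq=\|\cdot\|^2/2$, and $\Gamma_0(\HH)$ is the
set of proper lower semicontinuous convex functions on $\HH$. A function
$f\in\Gamma_0(\HH)$ has conjugate $f^*$ and, for $\gamma>0$, Moreau envelope
\begin{equation}
\env{\gamma}{f}\colon\HH\to\RR\colon x\mapsto
\min_{y\in\HH}\Bigl(f(y)+\frac1\gamma\qq(x-y)\Bigr).
\end{equation}
The minimum is attained at a single point, $\prox_{\gamma f}x$. We are
concerned with the following two operations.

\begin{definition}[{\cite[Definitions~1.1 and 4.12]{CC}}]
Let $\gamma>0$.
\begin{enumerate}
\item Let $(\Omega,\mathcal F,\PP)$ be a complete probability space. Call a
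family $(f_\omega)_{\omega\in\Omega}$ in $\Gamma_0(\HH)$ \emph{admissible} if
$(\omega,x)\mapsto f_\omega(x)$ is measurable and there are square-integrable
maps $r,r^*\colon\Omega\to\HH$ for which $f_\omega(r(\omega))$ and
$f_\omega^*(r^*(\omega))$ are integrable. Its \emph{proximal expectation} is
\begin{equation}
\mathsf E_\gamma(f_\omega)=
\Bigl(\int_\Omega\env{1/\gamma}{(f_\omega^*)}\,\PP(d\omega)\Bigr)^*
-\frac1\gamma\qq.
\end{equation}
\item Let $L$ be a linear operator from $\HH$ to a real Hilbert space
$\mathcal G$ with $0<\|L\|\le1$. The \emph{proximal cocomposition} of
$g\in\Gamma_0(\mathcal G)$ and $L$ is
$L\cocomp g=((\env{\gamma}{g}\circ L)^*-\gamma\qq)^*$.
\end{enumerate}
\end{definition}

A \emph{finite family} $(f_i,\alpha_i)_{1\le i\le m}$ consists of functions in
$\Gamma_0(\HH)$ and strictly positive weights with sum $1$. Its proximal
expectation is the \emph{proximal average} of \cite{BGLW}. For $\gamma=1$, the
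two operations come from \cite{BuC} and \cite{C}, respectively. Combettes and
Cornejo \cite{CC} added the parameter and proved that the curve
$\gamma\mapsto\mathsf E_\gamma(f_\omega)$, which we call the \emph{proximal
path} of the family, joins the ordinary expectation to an infimal one. These
papers deduce properties of the mixture from those of its ingredients. We ask
the opposite question, which seems not to have been raised:
\begin{center}
\emph{Does the proximal path determine the family?}
\end{center}

One value of $\gamma$ cannot suffice, since every function is the proximal
average of a one-member family. Even the whole path can hide a great deal.
Take $f_\pm\colon\RR\to\RR$ with $f_\pm'(y)=2y\pm\sqrt{1+y^2}$. The points
$\prox_{\gamma f_\pm}x$ are the two roots of
\begin{equation}\label{e:hyperbola}
\bigl(x-(1+2\gamma)y\bigr)^2=\gamma^2(1+y^2),
\end{equation}
so their mean is linear in $x$. The equally weighted proximal average of $f_+$
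and $f_-$ is therefore quadratic for every $\gamma$. Our answer has two parts.

\emph{In dimension at least two, the answer is generically yes.} For a generic
$m$-tuple in $\Gamma_0(\HH)$ and arbitrary weights, every admissible family
with the same path consists, up to constants, of the same functions with the
same weights (Theorem~\ref{t:generic}). In $\RR^n$, generic $C^\infty$ tuples
are likewise determined among finite families (Theorem~\ref{t:smooth}).
Exceptional families exist (Example~\ref{ex:cones}), and we do not classify
them in these dimensions.

\emph{On the line, we solve the problem for all finite families.} An equally
weighted proximal average of $f_1,\ldots,f_m$ has an affine proximity operator
for every $\gamma$ exactly when the points $\prox_{f_i}x$ are the eigenvalues
of a symmetric matrix that depends affinely on $x$ (Corollary~\ref{c:pencil}).
Such pencils account for every coincidence between two paths
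(Theorem~\ref{t:same}), and they yield an exact criterion for identifiability
(Theorem~\ref{t:ident}). For a separable function $g$, they also show when
$\gamma\mapsto L\cocomp g$ determines both $L$ and $g$
(Theorem~\ref{t:separable}).

The related results that we know in convex analysis have a fixed parameter.
Vilches \cite{V} recovers a single function from the norm of its proximity
operator, and \cite{BBW} decides when a combination of projectors is a
projector. The closest earlier work lies in algebraic geometry. On the line,
$\prox_{\gamma f}x$ is the abscissa of the point $(y,p)$ at which the graph of
$\partial f$ meets the line $y+\gamma p=x$. The path thus records centroids of
intersections of curves with lines. For an algebraic curve this centroid is
affine in $x$, by Newton's theorem on diameters. The converse is Wood's form
\cite{Wo} of the inverse Abel theorem \cite{G,HP,We}. It underlies the study by
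Henkin and Michel of decompositions of a holomorphic function into solutions
of the Burgers equation \cite{HM}, \cite[Section~4.7]{Mi}. The recursion on
power sums in Proposition~\ref{p:moments} is borrowed from that literature.
Those results concern analytic or smooth germs. Our curves are merely
Lipschitzian, may overlap on arbitrary closed sets, and carry real weights of
both signs, and only countably many directions need be observed. The passage
from polynomials to matrices is the theorem of Helton and Vinnikov
\cite{HV,LPR}.

Section~\ref{s:2} gathers preliminary facts. Section~\ref{s:3} treats the
dependence on the parameter and generic families, Section~\ref{s:4} the real
line, and Section~\ref{s:5} separable functions.

\section{Notation and background}\label{s:2}

Our reference for convex analysis is \cite{BC}. We write $\gra\partial f$ for
the graph of the subdifferential of $f$, $1_G$ for the function equal to $1$
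on $G$ and to $0$ elsewhere, and $s_+=\max\{s,0\}$. The space of polynomials
of degree at most $r$ is $\Pol_r$, with $\Pol_r=\{0\}$ if $r<0$. The letter
$S$ always denotes a subset of $\RPP$ with an accumulation point in $\RPP$.
For $f\in\Gamma_0(\HH)$, put
\begin{equation}
v_f(\gamma,x)=\frac{x-\prox_{\gamma f}x}{\gamma}
\quad\text{and}\quad v_f(x)=v_f(1,x).
\end{equation}
An admissible family is \emph{bounded} if $\omega\mapsto\prox_{f_\omega}0$ is
essentially bounded. Finite families are bounded.

\begin{lemma}\label{l:flow}
Let $f\in\Gamma_0(\HH)$, $\gamma>0$, $t>-\gamma$, $x\in\HH$, and
$p=v_f(\gamma,x)$. Then:
\begin{enumerate}
\item $v_f(\gamma,\cdot)=\nabla(\env{\gamma}{f})$ is monotone and
$(1/\gamma)$-Lipschitzian, and $p$ is the only vector such that
$p\in\partial f(x-\gamma p)$.
\item $v_f(\gamma+t,x+tp)=p$ and
$\env{\gamma+t}{f}(x+tp)=\env{\gamma}{f}(x)+t\qq(p)$.
\item $\Id+tv_f(\gamma,\cdot)$ is a bi-Lipschitzian bijection, and
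$v_f(\gamma+t,x)=v_f(\gamma,x-tv_f(\gamma+t,x))$.
\item $\|v_f(\gamma+t,x)-p\|\le|t|\,\|p\|/(\gamma+t)$ and
$\partial_\gamma(\env{\gamma}{f}(x))=-\qq(p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): \cite[Propositions~12.30 and 16.44]{BC}.

(ii): Use (i), the identity $(x+tp)-(\gamma+t)p=x-\gamma p$, and
$\env{\gamma}{f}(x)=f(x-\gamma p)+\gamma\qq(p)$.

(iii): Apply (ii) to $(\gamma,t)$ and to $(\gamma+t,-t)$. The inverse is
$\Id-tv_f(\gamma+t,\cdot)$.

(iv): The gradient of $\env{\gamma+t}{f}$ is $1/(\gamma+t)$-Lipschitzian and
equals $p$ at $x+tp$. This gives the inequality, as well as
$\env{\gamma+t}{f}(x)=\env{\gamma}{f}(x)+t\qq(p)-t\|p\|^2+O(t^2)$.
\end{proof}

\begin{lemma}\label{l:env}
Let $\gamma>0$. Then:
\begin{enumerate}
\item \textup{\cite[Lemma~2.6]{CC}} The map $f\mapsto\env{\gamma}{f}$ is
injective on $\Gamma_0(\HH)$.
\item \textup{\cite[Theorem~18.15]{BC}} A function $u\colon\HH\to\RR$ equals
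$\env{1}{f}$ for some $f\in\Gamma_0(\HH)$ if and only if it is continuous and
both $u$ and $\qq-u$ are convex. In particular, on $\RR$, the maps
$x\mapsto v_f(x)$ are exactly the nondecreasing nonexpansive functions.
\end{enumerate}
\end{lemma}

\begin{lemma}[{\cite[Propositions~3.7, 3.13, and 4.13]{CC}}]\label{l:CC}
The functions $\mathsf E_\gamma(f_\omega)$ and $L\cocomp g$ belong to
$\Gamma_0(\HH)$. Their Moreau envelopes of index $\gamma$ are
$\int_\Omega\env{\gamma}{f_\omega}\,\PP(d\omega)$ and
$\env{\gamma}{g}\circ L$, respectively. The gradient of the first envelope is
$\int_\Omega v_{f_\omega}(\gamma,\cdot)\,\PP(d\omega)$.
\end{lemma}

Two proximal expectations with parameter $\gamma$ are thus equal if and only
if the mean envelopes of index $\gamma$ are. We use this without further
mention.

\begin{lemma}[{\cite{HV,LPR}}]\label{l:lax}
Let $h(z,x,w)$ be a real homogeneous polynomial of degree $d$ with
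$h(1,0,0)=1$. Suppose that $h(\cdot,x,w)$ has only real roots for every
$(x,w)\in\RR^2$. Then $h(z,x,w)=\det(zI-xA-wB)$ for some real symmetric
$d\times d$ matrices $A$ and $B$.
\end{lemma}

\section{Proximal expectations in Hilbert spaces}\label{s:3}

\subsection{Dependence on the parameter}

The next setting covers finite linear combinations of envelopes. It also
covers the difference of the mean envelopes of two bounded families, by
taking the disjoint union of the probability spaces.

\begin{assumption}\label{a:U}
$\HH=\RR^n$, $(f_\omega)_{\omega\in\Omega}$ is a bounded admissible family,
$\eps$ is a signed measure such that $|\eps|$ is at most a multiple of $\PP$,
and $U(\gamma,x)=\int_\Omega\env{\gamma}{f_\omega}(x)\,\eps(d\omega)$.
\end{assumption}

Let $\mathcal T$ be the space of products of $e^{-\|\cdot\|^2}$ with
polynomials. It is stable under differentiation and dense in the Schwartz
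space. Hence a continuous function $u$ of polynomial growth lies in $\Pol_r$,
where $r\ge-1$, if and only if $\int u\,\partial^\beta\psi=0$ whenever
$\psi\in\mathcal T$ and $|\beta|=r+1$.

\begin{proposition}\label{p:analytic}
Under Assumption~\ref{a:U}, the following are true:
\begin{enumerate}
\item For every $\psi\in\mathcal T$, the function
$\gamma\mapsto\int\psi(x)U(\gamma,x)\,dx$ is real-analytic on $\RPP$.
\item Let $r\ge-1$. If $U(\gamma,\cdot)\in\Pol_r$ for every $\gamma\in S$,
then this holds for every $\gamma>0$.
\end{enumerate}
In particular, two bounded families on $\RR^n$ whose proximal expectations
agree on $S$ have the same path.
\end{proposition}
\begin{proof}
(i): Fix $\gamma>0$. Let $f\in\Gamma_0(\HH)$ and $v=v_f(\gamma,\cdot)$. The
Jacobian $Dv$ exists almost everywhere and has norm at most $1/\gamma$. For
real $t$ with $|t|<\gamma$, Lemma~\ref{l:flow}(ii)--(iii) and a change of
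variables give, for every Schwartz function $\psi$,
\begin{equation}\label{e:change}
\int\psi(x)\,\env{\gamma+t}{f}(x)\,dx=
\int\psi\bigl(x+tv(x)\bigr)\bigl(\env{\gamma}{f}(x)+t\qq(v(x))\bigr)
\det\bigl(I+tDv(x)\bigr)\,dx.
\end{equation}
If $\psi\in\mathcal T$, the last integrand is an entire function of $t$. Take
$f=f_\omega$. By Lemma~\ref{l:flow}(iv), there is a constant $c$ such that,
almost surely, $\|v(x)\|\le c+\|x\|/\gamma$. For complex $t$ with
$|t|\le\gamma/4$, it follows that
\[
\operatorname{Re}\sum_{j=1}^n\bigl(x_j+tv_j(x)\bigr)^2
\ge\|x\|^2-2|t|\,\|x\|\,\|v(x)\|-|t|^2\|v(x)\|^2
\ge\tfrac7{16}\|x\|^2-c'(1+\|x\|).
\]
The integrand is therefore dominated by a constant times
$(1+|\env{\gamma}{f_\omega}(0)|)e^{-\|x\|^2/4}$. Its integral with respect to
$dx\,\eps(d\omega)$ is then holomorphic for $|t|<\gamma/4$.

(ii): Apply (i) to $\partial^\beta\psi$ with $|\beta|=r+1$. The final claim is
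the case $r=-1$.
\end{proof}

\begin{example}\label{ex:cones}
Give equal weights to each pair below.
\begin{enumerate}
\item Let $K$ be a nonempty closed convex cone in $\HH$, with indicator
function $\iota_K$ and polar cone $K^\ominus$. The path of
$(\iota_K,\iota_{K^\ominus})$ does not depend on $K$.
\item Let $f=-\log_2$, let $g$ be its piecewise affine interpolant at the
points $2^k$, $k\in\mathbb Z$, and let both be $+\infty$ on
$\left]-\infty,0\right]$. The proximal averages of $(f,f^*)$ and $(g,g^*)$
agree if and only if $\log_2\gamma\in\mathbb Z$. Accumulation at $0$ and
$+\infty$ is thus not enough in Proposition~\ref{p:analytic}.
\end{enumerate}
\end{example}
\begin{proof}
For $h\in\Gamma_0(\HH)$, Moreau's decomposition \cite[Theorem~14.3]{BC} can be
written as $\env{\gamma}{h}+\env{\gamma}{(h(\gamma\,\cdot)^*)}=\qq/\gamma$. By
Lemma~\ref{l:env}(i), for $c\in\RR$, we have
$\env{\gamma}{h}+\env{\gamma}{(h^*)}=\qq/\gamma-c$ if and only if
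$h(\gamma\,\cdot)=h-c$. For $h=\iota_K$, this holds with $c=0$. With
$c=\log_2\gamma$, it always holds for $h=f$, and it holds for $h=g$ exactly
when $\log_2\gamma\in\mathbb Z$.
\end{proof}

\subsection{Generic families}

We say that $f_k\to f$ in $\Gamma_0(\HH)$ if $\env{1}{f_k}\to\env{1}{f}$
uniformly on bounded sets. By Lemma~\ref{l:env}, this topology is completely
metrizable. In finite dimension it is the epi-topology, and it was used for
Baire category arguments in \cite{PW}. For $\|h\|\le1$ and $t>0$, the quotient
$(\env{1}{f}(x+th)-\env{1}{f}(x))/t$ is within $t/2$ of $\scal{v_f(x)}{h}$.
Hence $f_k\to f$ implies that $v_{f_k}\to v_f$ uniformly on bounded subsets of
$\HH$. We fix a countable dense set $X\subset\HH$ containing $0$, and a
countable dense subset $\Xi$ of the unit sphere.

By Lemma~\ref{l:flow}(ii), a singularity of $\env{1}{f}$ at $x$ travels with
velocity $v_f(x)$ as $\gamma$ varies. We shall read these velocities off the
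path, using singularities of the following kind.

\begin{definition}
A function $f\in\Gamma_0(\HH)$ has a \emph{crease} at $x$ in the unit
direction $\xi$ if there are numbers $r_k>0$ tending to $0$ such that
$r_k^{-1}\scal{\xi}{v_f(x+r_kz)-v_f(x)}\to\scal{\xi}{z}_+$ uniformly for $z$
in bounded sets.
\end{definition}

\begin{proposition}\label{p:crease}
Let a finite family $(f_i,\alpha_i)_{1\le i\le m}$ and an admissible family
$(g_\omega)_{\omega\in\Omega}$ have the same proximal expectation for all
$\gamma$ near $1$. Suppose that $f_1$ has a crease at $x$ in the direction
$\xi$, set $p=v_{f_1}(x)$, and suppose that
$\scal{\xi}{v_{f_i}(x)-p}\ne0$ for $i\ne1$. Then
\[
\PP\bigl[\scal{\xi}{v_{g_\omega}(x)-p}=0\bigr]\ge\alpha_1.
\]
\end{proposition}
\begin{proof}
Let $(b_j)$ be an orthonormal basis of $\mathcal K=\RR\oplus\{\xi\}^\perp$
with $b_1=(1,0)$. Let $\pi_N$ be the distribution of
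$\sum_{j\le\min\{N,\dim\mathcal K\}}\theta_jb_j$, where the $\theta_j$ are
independent and uniform on $[0,N]$. For $h\in\mathcal K$, let $\eta_N(h)$ be
the supremum of $|\int(\phi-\phi(\cdot-h))\,d\pi_N|$ over all nonexpansive
$\phi\colon\mathcal K\to[0,1]$. If $h=\sum h_jb_j$ is a finite sum, then
$\eta_N(h)\le\sum|h_j|/N$ for large $N$. Since $\eta_N$ is nonexpansive,
$\eta_N(h)\to0$ for every $h\in\mathcal K$.

For $g\in\Gamma_0(\HH)$, $r>0$, $t\ge0$, and $z\in\HH$, define
\begin{align*}
e_{g,r}(t,z)&=r^{-1}\bigl\langle\xi\bigm|
v_g\bigl(1+rt,x+r(tp+z+\xi)\bigr)-v_g\bigl(1+rt,x+r(tp+z)\bigr)\bigr\rangle,\\
D_{N,r}(g)&=\int_{\mathcal K}
\bigl(e_{g,r}(t,z)-e_{g,r}(t,z-\xi)\bigr)\,\pi_N(dt,dz).
\end{align*}
By Lemma~\ref{l:flow}(i), $0\le e_{g,r}\le1$, and hence $|D_{N,r}(g)|\le1$.
For fixed $N$ and small $r$, Lemma~\ref{l:CC} and Fubini's theorem give
\begin{equation}\label{e:D}
\sum_{i=1}^m\alpha_iD_{N,r}(f_i)=\int_\Omega D_{N,r}(g_\omega)\,\PP(d\omega).
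\end{equation}
Put $q=v_g(x)$. By Lemma~\ref{l:flow}(iii),
$v_g(1+rt,x')=v_g(x'-rt\,v_g(1+rt,x'))$, and $v_g(1+rt,x')\to q$ as
$(rt,x')\to(0,x)$. Since $v_g(1,\cdot)$ is nonexpansive, we obtain
\begin{equation}\label{e:transport}
e_{g,r}(t,z)-e_{g,r}\bigl(0,z+t(p-q)\bigr)\to0
\quad\text{as }r\downarrow0,\text{ uniformly for bounded }(t,z).
\end{equation}

If $g=f_1$, then $q=p$. Along the sequence $(r_k)$ of the crease,
$e_{g,r_k}(0,z)\to1$ and $e_{g,r_k}(0,z-\xi)\to0$, uniformly for bounded
$z\perp\xi$. Thus $D_{N,r_k}(f_1)\to1$ for each $N$.

If $\scal{\xi}{p-q}\ne0$, write $\xi=z_0+t_0(p-q)$ with
$h=(t_0,z_0)\in\mathcal K$. The function
$\phi_r(t,z)=e_{g,r}(0,z+t(p-q))$ maps $\mathcal K$ to $[0,1]$ and has
Lipschitz constant $C=2(1+\|p-q\|)$. By \eqref{e:transport},
$D_{N,r}(g)=\int(\phi_r-\phi_r(\cdot-h))\,d\pi_N+o(1)$ as $r\downarrow0$.
Hence $\varlimsup_k|D_{N,r_k}(g)|\le C\eta_N(h)$.

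It follows that $\overline D(g)=\varlimsup_N\varlimsup_k|D_{N,r_k}(g)|$ is at
most $1$, and that it vanishes when $\scal{\xi}{v_g(x)-p}\ne0$. Applying
Fatou's lemma twice in \eqref{e:D}, we get
$\alpha_1\le\int_\Omega\overline D(g_\omega)\,\PP(d\omega)$, which yields the
claim.
\end{proof}

\begin{lemma}\label{l:separate}
Suppose that $\dim\HH\ge2$. For $x\in X$, let $\mathcal O(x)$ be the set of
tuples in $\Gamma_0(\HH)^m$ such that $v_{f_1},\ldots,v_{f_m}$ take pairwise
distinct values at each point of the segment $[0,x]$. Then:
\begin{enumerate}
\item $\mathcal O(x)$ is open and dense. In fact, any tuple can be moved into
it by replacing $f_i$ with $f_i(\cdot+c_i)+\scal{c_i}{\cdot}$ for suitable
arbitrarily small vectors $c_i$.
\item Let $(f_i)\in\bigcap_{x\in X}\mathcal O(x)$ and $g\in\Gamma_0(\HH)$. If
$v_g(x)\in\{v_{f_1}(x),\ldots,v_{f_m}(x)\}$ for all $x$ in a dense set, then
$g$ is one of the $f_i$ plus a constant.
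\end{enumerate}
\end{lemma}
\begin{proof}
(i): Openness follows from the compactness of $[0,x]$. The replacement adds
$\scal{c_i}{\cdot}-\qq(c_i)$ to $\env{1}{f_i}$, and hence adds $c_i$ to
$v_{f_i}$. The sets $(v_{f_i}-v_{f_j})([0,x])$ are compact Lipschitzian curves,
so they are nowhere dense. The vectors $c_i$ can thus be chosen one after
another.

(ii): By continuity, the inclusion holds everywhere. Let $i$ be the index with
$v_g(0)=v_{f_i}(0)$. For $x\in X$, the connectedness of $[0,x]$ gives
$v_g(x)=v_{f_i}(x)$. Hence $\env{1}{g}-\env{1}{f_i}$ is constant, and
Lemma~\ref{l:env}(i) applies.
\end{proof}

\begin{theorem}\label{t:generic}
Suppose that $\dim\HH\ge2$ and let $m\ge1$. There is a dense $G_\delta$ set
$\mathcal R\subset\Gamma_0(\HH)^m$ with the following property. Let
$(f_i,\alpha_i)_{1\le i\le m}$ be a finite family with $(f_i)\in\mathcal R$,
and let $(g_\omega)_{\omega\in\Omega}$ be any admissible family with the same
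proximal expectation for all $\gamma$ near $1$. Then, for every $i$,
\[
\PP\bigl[\,g_\omega=f_i+c\ \text{for some}\ c\in\RR\,\bigr]=\alpha_i.
\]
\end{theorem}
\begin{proof}
For $x\in X$, $\xi\in\Xi$, and $k\ge1$, let $\mathcal C(x,\xi,k)$ be the open
set of all $f\in\Gamma_0(\HH)$ such that, for some $r\in\left]0,1/k\right[$,
\[
\sup_{\|z\|\le k}\bigl|r^{-1}\scal{\xi}{v_f(x+rz)-v_f(x)}-\scal{\xi}{z}_+\bigr|
<1/k.
\]
We show that it is dense. Since $\env{1}{(\env{\delta}{f})}=\env{1+\delta}{f}$,
Lemma~\ref{l:flow}(iv) gives $\env{\delta}{f}\to f$ as $\delta\downarrow0$. It
is therefore enough to approximate a continuous real-valued $f$. Set
$y=\prox_fx$, $p=x-y\in\partial f(y)$, and
\[
\ell_\delta=f(y)+\scal{p}{\cdot-y}+\delta+\delta\scal{\xi}{\cdot-y}_+,
\qquad f_\delta=\max\{f,\ell_\delta\}.
\]
Then $f\le f_\delta\le f+\delta(1+\|\cdot-y\|)$. Hence
$0\le\env{1}{f_\delta}-\env{1}{f}\le\delta(1+\|\prox_f(\cdot)-y\|)$, and
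$f_\delta\to f$. Moreover, $f_\delta=\ell_\delta$ near $y$, so
Lemma~\ref{l:flow}(i) gives $v_{f_\delta}(x+z)=p+\scal{\xi}{z}_+\xi$ for small
$z$. Thus $f_\delta\in\mathcal C(x,\xi,k)$.

Let $\mathcal R$ be the intersection of all the sets $\mathcal C(x,\xi,k)^m$
and $\mathcal O(x)$. It is a dense $G_\delta$ set by Baire's theorem. Take
families as in the statement, fix $x\in X$ and $i$, and put
$Y(\omega)=v_{g_\omega}(x)-v_{f_i}(x)$. The function $f_i$ has a crease at $x$
in every direction of $\Xi$, and $v_{f_1}(x),\ldots,v_{f_m}(x)$ are distinct.
Proposition~\ref{p:crease} gives $\PP[\scal{\xi}{Y}=0]\ge\alpha_i$ for every
$\xi\in\Xi$ outside finitely many hyperplanes. The left-hand side is upper
semicontinuous in $\xi$ by Fatou's lemma, so the inequality holds for every
$\xi\in\HH$. Integrate it against a nondegenerate Gaussian measure on $\HH$.
Closed hyperplanes are null for this measure, so Fubini's theorem gives
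$\PP[Y=0]\ge\alpha_i$.

As the weights sum to $1$, we have
$\PP[v_{g_\omega}(x)=v_{f_i}(x)]=\alpha_i$ for all $i$ and $x\in X$. Almost
every $g_\omega$ therefore satisfies the hypothesis of
Lemma~\ref{l:separate}(ii). The probabilities are obtained by taking $x=0$.
\end{proof}

\subsection{Generic smooth families}

Identifiability is not a consequence of the roughness of generic convex
functions alone. In this subsection $\HH=\RR^n$, and $\mathcal S$ is the set of
real-valued $C^\infty$ convex functions, with the topology of locally uniform
convergence of all derivatives. It is completely metrizable, and convergence
in $\mathcal S$ implies epi-convergence. Fix a real $C^\infty$ function
$\theta$ on $\RR\times\HH$, supported in the unit ball, with $\theta(0,0)=1$.
The next lemma is a uniform version of a known principle: the singularities of
a solution to a first-order equation lie in its characteristic set (see, e.g.,
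\cite{HT}).

\begin{lemma}\label{l:decay}
There are constants $C_{k,R}$, depending only on $k$, $R$, $n$, and $\theta$,
with the following property. Let $f,h_1,\ldots,h_q\in\Gamma_0(\HH)$, with
$q\ge1$, and let $\eps_1,\ldots,\eps_q\in\RR$. Suppose that
$\env{\gamma}{f}(x)=\sum_j\eps_j\,\env{\gamma}{h_j}(x)$ for $(\gamma,x)$ near
$(1,x_0)$, and that $\xi$ is a unit vector with
$\scal{\xi}{v_{h_j}(x_0)-v_f(x_0)}\ne0$ for every $j$. Then there is an integer
$R\ge2$ such that
\begin{equation}\label{e:decay}
(\forall k\ge1)(\forall\lambda>0)\quad
\Bigl|\int e^{-\ii\lambda\scal{\xi}{x}}\,\theta\bigl(0,R(x-x_0)\bigr)\,
\env{1}{f}(x)\,dx\Bigr|\le C_{k,R}\lambda^{-k}.
\end{equation}
\end{lemma}
\begin{proof}
Set $p=v_f(x_0)$ and $4\delta=\min_j|\scal{\xi}{v_{h_j}(x_0)-p}|$. Let $V$ be
the closed ball with center $(1,x_0)$ and radius $1/R$. Choose
$R\ge\max\{2,1/\delta,\sum_j|\eps_j|\}$ so large that the linear relation holds
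on $V$ and that, on $V$, each $g\in\{f,h_1,\ldots,h_q\}$ satisfies
\[
|\env{\gamma}{g}(x)|\le R,\qquad\|v_g(\gamma,x)\|\le R,\qquad
\|v_g(\gamma,x)-v_g(x_0)\|\le\delta.
\]
Put $\chi(t,x)=\theta(Rt,R(x-x_0))$ and
\[
F_g(\tau,\lambda)=\iint e^{-\ii(\tau t+\lambda\scal{\xi}{x})}
\chi(t,x)\,\env{1+t}{g}(x)\,dx\,dt.
\]
By \eqref{e:change}, with $v=v_g(1,\cdot)$,
\[
F_g(\tau,\lambda)=\int e^{-\ii\lambda\scal{\xi}{x}}
\int e^{-\ii t(\tau+\lambda\scal{\xi}{v(x)})}a(t,x)\,dt\,dx,
\]
where $a(t,x)=\chi(t,x+tv(x))(\env{1}{g}(x)+t\qq(v(x)))\det(I+tDv(x))$. If
$a(\cdot,x)$ is not identically zero, Lemma~\ref{l:flow}(ii) gives
$v(x)\in v_g(V)$, $\|x-x_0\|\le2$, and $|\env{1}{g}(x)|\le2R$. The derivatives
$\partial_t^ka$ are thus bounded in terms of $k$, $R$, $n$, and $\theta$.
Integration by parts in $t$ yields constants $c_{k,R}$, with the same
dependence, such that
\begin{equation}\label{e:parts}
|\tau+\lambda\scal{\xi}{v_g}|\ge\rho>0\ \text{on}\ V
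\quad\Rightarrow\quad|F_g(\tau,\lambda)|\le c_{k,R}\,\rho^{-k-1}.
\end{equation}
Let $s=\tau+\lambda\scal{\xi}{p}$. If $|s|\ge2\delta\lambda$, then
\eqref{e:parts} applies to $f$ with $\rho=|s|/2$. If $|s|\le2\delta\lambda$, it
applies to each $h_j$ with $\rho=\delta\lambda$, and
$F_f=\sum_j\eps_jF_{h_j}$. In both cases,
$|F_f(\tau,\lambda)|\le Rc_{k,R}\max\{|s|/2,\lambda/R\}^{-k-1}$. Integrating in
$\tau$ and using Fourier inversion at $t=0$, we obtain \eqref{e:decay}.
\end{proof}

\begin{theorem}\label{t:smooth}
Let $n\ge2$ and $m\ge1$. There is a dense $G_\delta$ set
$\mathcal R\subset\mathcal S^m$ with the following property. Let
$(f_i,\alpha_i)_{1\le i\le m}$ be a finite family with $(f_i)\in\mathcal R$,
and let $(g_j,\beta_j)$ be any finite family in $\Gamma_0(\RR^n)$ with the same
proximal average for every $\gamma\in S$. Then each $g_j$ is one of the $f_i$
plus a constant, and those that correspond to $f_i$ have total weight
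$\alpha_i$.
\end{theorem}
\begin{proof}
For $x_0\in X$, $\xi\in\Xi$, and an integer $R\ge2$, let
$\mathcal B(x_0,\xi,R)$ be the closed set of all $f\in\mathcal S$ that satisfy
\eqref{e:decay}. Suppose that it has an interior point $f$. Adding a small
multiple of $\qq$, we may assume that $\nabla^2f$ is positive definite. Then
$\prox_f$ is a smooth diffeomorphism whose Jacobian has its eigenvalues in
$\left]0,1\right[$. For some $k$, the set $\mathcal B(x_0,\xi,R)$ contains
every function in $\mathcal S$ that is close enough to $f$ in the $C^k$ norm of
some ball. Put
\[
\chi_0=\theta\bigl(0,R(\cdot-x_0)\bigr)\quad\text{and}\quad
w_\lambda=\lambda^{-k-3}\chi_0\cos\bigl(\lambda\scal{\xi}{\cdot}\bigr).
\]
As $\lambda\to+\infty$, $w_\lambda\to0$ in $C^{k+2}$, with supports in a fixed
compact set. For large $\lambda$, Lemma~\ref{l:env}(ii) provides $f_\lambda$
with $\env{1}{f_\lambda}=\env{1}{f}+w_\lambda$. The map
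$\prox_{f_\lambda}=\prox_f-\nabla w_\lambda$ is a proper local diffeomorphism
of $\RR^n$, and hence a diffeomorphism. Therefore $f_\lambda\in\mathcal S$,
$f_\lambda=f$ outside a fixed compact set, and
$\nabla f_\lambda=\prox_{f_\lambda}^{-1}-\Id\to\nabla f$ in $C^{k+1}$. So both
$f$ and $f_\lambda$ satisfy \eqref{e:decay}, which gives
$\int e^{-\ii\lambda\scal{\xi}{\cdot}}\chi_0w_\lambda=O(\lambda^{-k-4})$. This
is impossible, because the integral is asymptotic to
$\frac12\lambda^{-k-3}\int\chi_0^2$. Each $\mathcal B(x_0,\xi,R)$ is thus
nowhere dense.

Let $\mathcal R$ consist of the tuples in
$\mathcal S^m\cap\bigcap_{x\in X}\mathcal O(x)$ with no member in any
$\mathcal B(x_0,\xi,R)$. By the above and Lemma~\ref{l:separate}(i), it is a
dense $G_\delta$ set. Take families as in the statement. By
Proposition~\ref{p:analytic}, they have the same path. For each pair among the
maps $v_{f_i}$ and $v_{g_j}$, the boundary of the set where the two agree is
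closed and nowhere dense. Let $x_0\in X$ lie outside these boundaries. Fix $i$,
and let $\beta$ be the total weight of those $g_j$ for which
$v_{g_j}(x_0)=v_{f_i}(x_0)$. For these $j$, we have $v_{g_j}=v_{f_i}$ near
$x_0$. By Lemma~\ref{l:flow}(ii)--(iii),
$\env{\gamma}{g_j}(x)-\env{\gamma}{f_i}(x)$ is then constant for $(\gamma,x)$
near $(1,x_0)$.

Suppose that $\beta\ne\alpha_i$. Then, near $(1,x_0)$, the envelope of $f_i$ is
a constant plus a linear combination of the envelopes of the remaining
functions $h$ of the two families. These satisfy $v_h(x_0)\ne v_{f_i}(x_0)$.
There is at least one of them, since otherwise $\beta=1=\alpha_i$, and we
absorb the constant into it. Lemma~\ref{l:decay} now places $f_i$ in some
$\mathcal B(x_0,\xi,R)$, a contradiction.

Hence $\beta=\alpha_i$ for every $i$. As the weights sum to $1$, each
$v_{g_j}(x_0)$ is one of the $v_{f_i}(x_0)$. The points $x_0$ are dense, so
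Lemma~\ref{l:separate}(ii) finishes the proof.
\end{proof}

\section{Proximal averages on the real line}\label{s:4}

\subsection{Moments}

\begin{proposition}\label{p:moments}
Let Assumption~\ref{a:U} hold with $n=1$, let $r\ge-1$, and set
$M_k(x)=\int_\Omega v_{f_\omega}(x)^k\,\eps(d\omega)$ for $k\ge0$. The
following are equivalent:
\begin{enumerate}
\item $U(\gamma,\cdot)\in\Pol_r$ for every $\gamma>0$.
\item $U(1,\cdot)\in\Pol_r$, and $M_k\in\Pol_{k+r-2}$ for every $k\ge2$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma~\ref{l:flow}, $v=v_{f_\omega}$ is locally Lipschitzian in
$(\gamma,x)$. Moreover, $v$ and its first derivatives are $O(1+|x|)$, uniformly
in $\omega$ outside a null set and locally uniformly in $\gamma$.
Differentiating Lemma~\ref{l:flow}(ii) in $t$ gives
$\partial_\gamma v+v\,\partial_xv=0$ almost everywhere. For
$\phi\in\mathcal T$ and $k\ge1$, integration by parts then yields
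\[
\frac{d}{d\gamma}\int\phi\,\frac{v^k}{k}\,dx
=\int\phi'\,\frac{v^{k+1}}{k+1}\,dx.
\]
Starting from $\partial_\gamma(\env{\gamma}{f_\omega})=-v^2/2$, we obtain, for
$\psi\in\mathcal T$ and $k\ge2$,
\begin{equation}\label{e:taylor}
\frac{d^{k-1}}{d\gamma^{k-1}}\Big|_{\gamma=1}
\int\psi^{(r+1)}(x)U(\gamma,x)\,dx=-\frac1k\int\psi^{(k+r-1)}(x)M_k(x)\,dx.
\end{equation}
Property (i) says that the functions
$\gamma\mapsto\int\psi^{(r+1)}U(\gamma,\cdot)$ vanish. By \eqref{e:taylor},
property (ii) says that their Taylor series at $1$ vanish. These functions are
analytic by Proposition~\ref{p:analytic}(i).
\end{proof}

Note that $M_0$ is constant and that $M_1=\partial_xU(1,\cdot)$.

\begin{corollary}
Let $(f_\omega)$ be an admissible family in $\Gamma_0(\RR)$ whose members have
a common minimizer $z$. Let $(g_\omega)$ be an admissible family with the same
proximal expectation for every $\gamma\in S$. Then, for every $x\in\RR$,
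$\prox_{f_\omega}x$ and $\prox_{g_\omega}x$ have the same distribution.
\end{corollary}
\begin{proof}
By Lemma~\ref{l:flow}(iv), $\gamma\mapsto\env{\gamma}{g}(z)$ is constant if $z$
minimizes $g$, and strictly decreasing otherwise. Hence $z$ minimizes almost
every $g_\omega$, and both families are bounded. Apply
Propositions~\ref{p:analytic} and \ref{p:moments} to their difference, with
$r=-1$. We get $M_k\in\Pol_{k-3}$, while $|M_k(x)|\le2|x-z|^k$. So $M_k=0$ for
every $k$, and compactly supported distributions are determined by their
moments.
\end{proof}

\subsection{Spectral curves}

The \emph{weighted graph} of functions $f_1,\ldots,f_N\in\Gamma_0(\RR)$ with
real weights $\eps_1,\ldots,\eps_N$ is the function
$\mu=\sum_i\eps_i1_{\gra\partial f_i}$ on $\RR^2$. It carries the same
information as the measures
\begin{equation}\label{e:nu}
\nu_x=\sum_{i=1}^N\eps_i\delta_{v_{f_i}(x)},\quad x\in\RR,
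\end{equation}
because $\nu_x(\{p\})=\mu(x-p,p)$. When two graphs cross, their tails can be
exchanged, so the weighted graph is the most that one can hope to recover.

\begin{definition}
A \emph{pencil} of size $d\ge1$ is a pair $(A,B)$ of real symmetric
$d\times d$ matrices such that the spectrum of $A$ lies in $[0,1]$. Its
\emph{multiplicity function} is
\[
\kappa_{A,B}\colon(y,p)\mapsto\dim\ker\bigl(pI-(y+p)A-B\bigr),
\]
and its \emph{spectral curve} is the set $\Sigma(A,B)$ on which
$\kappa_{A,B}>0$.
\end{definition}

By Weyl's inequalities, the ordered eigenvalues $\lambda_l(xA+B)$ are
nondecreasing and nonexpansive in $x$. By Lemma~\ref{l:env}(ii), they equal
$v_{\phi_l}(x)$ for some $\phi_l\in\Gamma_0(\RR)$, and then
$\kappa_{A,B}=\sum_{l=1}^d1_{\gra\partial\phi_l}$. Pencils $(a,b)$ of size one
give the lines with slope in $[0,+\infty]$, and two such lines are parallel
when they have the same $a$. Direct sums show that a finite union of spectral
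curves is a spectral curve.

\begin{theorem}\label{t:pencil}
Let $f_1,\ldots,f_N\in\Gamma_0(\RR)$, let $\eps_1,\ldots,\eps_N\in\RR$, and let
$\mu$ be the weighted graph. The following are equivalent:
\begin{enumerate}
\item $\sum_i\eps_i\,\env{\gamma}{f_i}\in\Pol_2$ for every $\gamma\in S$.
\item $\sum_i\eps_i\,\env{\gamma}{f_i}\in\Pol_2$ for every $\gamma>0$.
\item $\mu=\sum_jc_j\kappa_{A_j,B_j}$ for a finite, possibly empty, collection
of pencils and nonzero reals $c_j$.
\end{enumerate}
In \textup{(iii)}, one can arrange that the polynomials $\det(zI-xA_j-B_j)$ are
distinct and irreducible, and that $\mu=c_j$ on a dense subset of
$\Sigma(A_j,B_j)$.
\end{theorem}
\begin{proof}
Proposition~\ref{p:analytic} gives (i)$\Leftrightarrow$(ii). By
Proposition~\ref{p:moments}, (ii) holds if and only if, for every $k\ge0$, the
moment $M_k(x)=\int p^k\,\nu_x(dp)$ of \eqref{e:nu} lies in $\Pol_k$.

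(iii)$\Rightarrow$(ii): Here $M_k(x)=\sum_jc_j\tr((xA_j+B_j)^k)$.

(ii)$\Rightarrow$(iii): We first confine the supports to an algebraic curve.
Put $w_k=(M_k,\ldots,M_{k+N-1})\in\RR[x]^N$. This module over $\RR[x]$ is
Noetherian, so $w_K=\sum_{k<K}a_kw_k$ for some $K\ge1$ and some
$a_k\in\RR[x]$. The polynomial $P_0(x,z)=z^K-\sum_{k<K}a_k(x)z^k$ satisfies
\[
(\forall x\in\RR)(\forall l\in\{0,\ldots,N-1\})\quad
\int p^lP_0(x,p)\,\nu_x(dp)=0.
\]
Since $\nu_x$ has at most $N$ atoms and Vandermonde matrices are invertible,
$P_0(x,\cdot)$ vanishes on the support of $\nu_x$.

Next, we show that the weight is constant on each component. Let
$P_1,\ldots,P_s$ be the distinct monic irreducible factors of $P_0$ in
$\RR(x)[z]$. By Gauss's lemma, they lie in $\RR[x,z]$ and are irreducible
there. Set $P=P_1\cdots P_s$. For real $x$ outside a finite set $F$, the
complex roots of $P(x,\cdot)$ are simple. Define
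\[
W(x,z)=\int\frac{P(x,z)-P(x,p)}{z-p}\,\nu_x(dp).
\]
The integrand and the moments are polynomials, so $W\in\RR[x,z]$. Since
$P(x,\cdot)$ vanishes on the support of $\nu_x$, every complex root $z$ of
$P(x,\cdot)$ satisfies
\begin{equation}\label{e:residue}
W(x,z)=\nu_x(\{z\})\,\partial_zP(x,z).
\end{equation}
Here $\nu_x(\{z\})$ belongs to the finite set $C$ of sums of subfamilies of
$(\eps_i)$, which includes $0$. Thus $\prod_{c\in C}(W-c\,\partial_zP)$
vanishes at all roots of $P(x,\cdot)$. Its remainder modulo $P$ vanishes for
every real $x\notin F$, and hence identically. Each $P_j$ therefore divides
$W-c_j\partial_zP$ for some $c_j\in C$. By \eqref{e:residue}, for $x\notin F$,
every root of $P_j(x,\cdot)$ has $\nu_x$-mass $c_j$.

Finally, discard the indices with $c_j=0$, and let $d$ be the degree in $z$ of
a remaining $P_j$. For $x\notin F$, the roots of $P_j(x,\cdot)$ are among the
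$v_{f_i}(x)$, so they are real and $O(1+|x|)$. The coefficient of $z^{d-k}$ in
$P_j$ then has degree at most $k$. Hence $w^dP_j(x/w,z/w)$ is a homogeneous
polynomial of degree $d$, monic in $z$. Its roots in $z$ are real for a dense
set of pairs $(x,w)$, and so for all pairs. Lemma~\ref{l:lax} gives
$P_j=\det(zI-xA_j-B_j)$. The eigenvalues of $A_j$ are the limits of
$\lambda_l(xA_j+B_j)/x$ as $x\to+\infty$. They lie in $[0,1]$, because
$0\le v_{f_i}(x)-v_{f_i}(0)\le x$ for $x\ge0$. We have shown that
\[
\nu_x=\sum_jc_j\sum_l\delta_{\lambda_l(xA_j+B_j)}
\]
for $x\notin F$. Both sides are weakly continuous in $x$, so this holds for all
$x$, which is (iii). The points of $\Sigma(A_j,B_j)$ with $y+p\notin F$ are
dense in that curve, and $\mu=c_j$ at these points.
\end{proof}

\begin{corollary}\label{c:pencil}
Let $f_1,\ldots,f_m\in\Gamma_0(\RR)$. Then $\sum_i\prox_{\gamma f_i}$ is affine
for every $\gamma\in S$ if and only if there is a pencil $(A,B)$ of size $m$
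such that, for every $x\in\RR$, the points
$\prox_{f_1}x,\ldots,\prox_{f_m}x$ are the eigenvalues of $xA+B$, counted with
multiplicity.
\end{corollary}
\begin{proof}
Take $\eps_i=1$ in Theorem~\ref{t:pencil}. The $c_j$ are nonzero values of
$\mu$, and hence positive integers, so the pencils combine into one by a direct
sum. To pass between $v_{f_i}$ and $\prox_{f_i}$, replace $(A,B)$ by
$(I-A,-B)$.
\end{proof}

\subsection{Identifiability}

The path retains only four numbers for each asymptotic direction of a spectral
curve. For a pencil $(A,B)$ and $a\in[0,1]$, let $\Pi_a$ be the orthogonal
projector onto $\ker(A-aI)$. With $\|\cdot\|_F$ the Frobenius norm, set
\begin{equation}
J_a(A,B)=\Bigl(\tr\Pi_a,\ \tr(\Pi_aB),\ \|\Pi_aB\Pi_a\|_F^2,\
\sum_{a'\ne a}\frac{\|\Pi_aB\Pi_{a'}\|_F^2}{a-a'}\Bigr)\in\RR^4.
\end{equation}
This vector is zero unless $a$ is an eigenvalue of $A$.

\begin{theorem}\label{t:same}
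Let $(f_i,\alpha_i)$ and $(g_l,\beta_l)$ be finite families in $\Gamma_0(\RR)$
with weighted graphs $\mu$ and $\mu'$. They have the same proximal path if and
only if all of the following hold:
\begin{enumerate}
\item $\sum_i\alpha_i\,\env{1}{f_i}(0)=\sum_l\beta_l\,\env{1}{g_l}(0)$.
\item $\mu-\mu'=\sum_jc_j\kappa_{A_j,B_j}$ for finitely many pencils and reals
$c_j$.
\item For one, and then for every, such representation,
$\sum_jc_jJ_a(A_j,B_j)=0$ for all $a\in[0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition (i) is clearly necessary, and so is (ii) by Theorem~\ref{t:pencil}.
Assume both. By Proposition~\ref{p:moments} with $r=-1$, the paths agree if and
only if $M_k(x)=\sum_jc_j\tr((xA_j+B_j)^k)$ lies in $\Pol_{k-3}$ for every
$k\ge0$. For a single pencil, we have, modulo $\Pol_{k-3}$,
\[
\tr\bigl((xA+B)^k\bigr)\equiv x^k\tr(A^k)+kx^{k-1}\tr(A^{k-1}B)
+\frac k2x^{k-2}\sum_{l=0}^{k-2}\tr(A^lBA^{k-2-l}B).
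\]
Insert $A=\sum_aa\Pi_a$, put $q(z)=z^k$, and write
$J_a(A,B)=(J_a^1,J_a^2,J_a^3,J_a^4)$. The three coefficients become
\[
\sum_aq(a)J_a^1,\qquad\sum_aq'(a)J_a^2,\qquad
\sum_a\bigl(\tfrac12q''(a)J_a^3+q'(a)J_a^4\bigr).
\]
The paths therefore agree if and only if these three expressions, summed over
the pencils with weights $c_j$, vanish for every polynomial $q$. By Hermite
interpolation, this is (iii).
\end{proof}

Call a finite family in $\Gamma_0(\RR)$ \emph{identifiable} if every finite
family with the same path has the same weighted graph. Competing families will
be built with the next lemma.

\begin{lemma}\label{l:rearrange}
Let $h_1,\ldots,h_N\in\Gamma_0(\RR)$, and let $\eps_1,\ldots,\eps_N$ be reals
with sum $1$. If $\sum_i\eps_i1_{\gra\partial h_i}$ is nonnegative, then it is
the weighted graph of a finite family.
\end{lemma}
\begin{proof}
Each $\nu_x=\sum_i\eps_i\delta_{v_{h_i}(x)}$ is a probability measure. Let
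$0=s_0<\cdots<s_q=1$ be the sums of subfamilies of $(\eps_i)$ that lie in
$[0,1]$. The distribution function of $\nu_x$ takes only these values. Hence
$\nu_x=\sum_l(s_l-s_{l-1})\delta_{w_l(x)}$, where $w_l(x)$ is the unique point
at which it jumps from at most $s_{l-1}$ to at least $s_l$. Fix $x$ and a small
$\eta>0$. For $x'$ near $x$, the distribution functions of $\nu_x$ and
$\nu_{x'}$ agree at $w_l(x)\pm\eta$. So $w_l$ is continuous. As its values are
taken among those of the $v_{h_i}$, for each $x'$ near $x$ there is an $i$ with
$w_l(x')-w_l(x)=v_{h_i}(x')-v_{h_i}(x)$. The Dini derivatives of $w_l$ thus lie
in $[0,1]$. So $w_l$ is nondecreasing and nonexpansive, and
Lemma~\ref{l:env}(ii) applies.
\end{proof}

\begin{theorem}\label{t:ident}
A finite family $(f_i,\alpha_i)_{1\le i\le m}$ in $\Gamma_0(\RR)$ is
identifiable if and only if every spectral curve contained in
$G=\bigcup_i\gra\partial f_i$ is a union of pairwise nonparallel lines.
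\end{theorem}
\begin{proof}
Let $\mu$ be the weighted graph of the family.

Suppose that the condition holds, and let $\mu'$ be the weighted graph of a
finite family with the same path. Write $\mu-\mu'=\sum_jc_j\kappa_{A_j,B_j}$ as
in the last sentence of Theorem~\ref{t:pencil}. If $c_j>0$, then $\mu>0$ on a
dense subset of $\Sigma(A_j,B_j)$, so this curve lies in the closed set $G$. It
then contains a line, and by irreducibility the pencil has size one. The union
of these lines is a spectral curve in $G$, so they are pairwise nonparallel.

Now use Theorem~\ref{t:same}(iii). For any pencil,
\[
\sum_aaJ_a^4=\sum_{a>a'}\|\Pi_aB\Pi_{a'}\|_F^2.
\]
This number is nonnegative, and it is zero when $c_j>0$. It must therefore be
zero when $c_j<0$ as well. So $A_j$ and $B_j$ commute, and by irreducibility
every pencil $(A_j,B_j)=(a_j,b_j)$ has size one. Fix $a$. The first three
coordinates of $J_a$ show that the measures
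\[
\sum_{a_j=a,\ c_j>0}c_j\delta_{b_j}\quad\text{and}\quad
\sum_{a_j=a,\ c_j<0}|c_j|\delta_{b_j}
\]
have the same moments of orders $0$, $1$, and $2$. The first has at most one
atom, so they are equal. Hence $\mu=\mu'$.

Conversely, let $(A,B)$ be a pencil of size $d$ whose spectral curve lies in
$G$ and is not a union of pairwise nonparallel lines. Summing over the
eigenvalues of $A$, set
\[
B_0=\sum_a\frac{\tr(\Pi_aB)}{\tr\Pi_a}\,\Pi_a
\quad\text{and}\quad B_t=B_0+t(B-B_0).
\]
The curve $\Sigma(A,B_0)$ is a union of pairwise nonparallel lines, so
$B\ne B_0$. Since $\tr(\Pi_a(B-B_0))=0$, each $J_a(A,B_t)$ is an affine
function of $t^2$. Thus, for $t>1$,
\begin{equation}\label{e:split}
J_a(A,B)=(1-t^{-2})J_a(A,B_0)+t^{-2}J_a(A,B_t).
\end{equation}
Let $c=\min_i\alpha_i/d$, so that $c\kappa_{A,B}\le\mu$, and define
\[
\mu'=\mu-c\kappa_{A,B}+c(1-t^{-2})\kappa_{A,B_0}+ct^{-2}\kappa_{A,B_t}.
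\]
By Lemma~\ref{l:rearrange}, $\mu'$ is the weighted graph of a finite family.
Adding a constant to its members, we can satisfy Theorem~\ref{t:same}(i). By
\eqref{e:split}, this family then has the same path as the given one. For large
$t$, the matrix $B_t$ has an eigenvalue outside
$\{v_{f_1}(0),\ldots,v_{f_m}(0)\}$, and so $\mu'\ne\mu$.
\end{proof}

\begin{example}
By Theorem~\ref{t:pencil}, the graphs of $f_+'$ and $f_-'$ in
\eqref{e:hyperbola} form a spectral curve. It is a hyperbola, so this pair is
not identifiable. On the other hand, let every $f_i$ be real-valued and
Lipschitzian. Then $G$ lies in a horizontal strip, and every spectral curve in
$G$ has $A=0$. Such a family is therefore identifiable if and only if $G$
contains at most one horizontal line.
\end{example}

A function $f\in\Gamma_0(\RR)$ is \emph{piecewise linear-quadratic} if $v_f$ is
piecewise affine with finitely many pieces. For such functions, finitely many
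parameter values suffice, and their number does not depend on the number of
pieces. The supporting line argument below is adapted from the tomography of
finite sets \cite{R}.

\begin{proposition}
Consider two finite families of piecewise linear-quadratic functions in
$\Gamma_0(\RR)$, with $N$ members in total. If their proximal averages agree
for $2N-1$ values of $\gamma$, then they have the same path.
\end{proposition}
\begin{proof}
Write the difference of the mean envelopes as
$U(\gamma,\cdot)=\sum_{i=1}^N\eps_i\,\env{\gamma}{f_i}$. For
$z=(y,p)\in\RR^2$, let $k(z)$ be the number of indices $i$ with
$z\in\gra\partial f_i$. For these $i$, let $a_i^\pm$ be the one-sided slopes of
$v_{f_i}$ at $y+p$. By Lemma~\ref{l:flow}(ii),
\[
\partial_x^3U(\gamma,\cdot)=\sum_{z\in Z}\rho_z(\gamma)\delta_{y+\gamma p},
\quad\text{where}\quad
\rho_z(\gamma)=\sum_{i:\,z\in\gra\partial f_i}
\frac{\eps_i(a_i^+-a_i^-)}{(1+(\gamma-1)a_i^+)(1+(\gamma-1)a_i^-)}
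\]
and $Z$ is the finite set of points with $\rho_z\not\equiv0$. For $z\in Z$, the
function $\rho_z$ has at most $2k(z)-2$ zeros.

Suppose that $Z\ne\varnothing$. As $\gamma$ increases through $\RPP$, the
maximum of $y+\gamma p$ over $Z$ is attained successively at points
$z_1,\ldots,z_r$, and the maximizer is unique except at $r-1$ values of
$\gamma$. Along this list, $p$ increases strictly and $y$ decreases strictly.
No monotone graph contains two of these points, so $\sum_jk(z_j)\le N$. Hence
$U(\gamma,\cdot)=0$ for at most $r-1+\sum_j(2k(z_j)-2)\le2N-2$ values of
$\gamma$, contrary to the hypothesis.

Thus $Z=\varnothing$, and $U(\gamma,\cdot)\in\Pol_2$ for every $\gamma$. For
large $x$, write $\env{1}{f_i}(x)=a_ix^2/2+b_ix+c_i$. Lemma~\ref{l:flow}(ii)
gives, again for large $x$,
\[
\env{\gamma}{f_i}(x)
=c_i+\frac{a_ix^2+2b_ix-(\gamma-1)b_i^2}{2(1+(\gamma-1)a_i)}.
\]
The coefficients of $U(\gamma,\cdot)$ are therefore rational in $\gamma$, with
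numerators of degree at most $N$. They have $2N-1>N$ zeros, so they vanish.
\end{proof}

\section{Proximal cocompositions of separable functions}\label{s:5}

We return to a general $\HH$, and the linear operator is now unknown as well.
A \emph{separable pair} $(L,g)$ consists of an operator
$L\colon\HH\to\RR^N\colon x\mapsto(\scal{x}{a_k})_{1\le k\le N}$, with nonzero
rows $a_k$ and $\|L\|\le1$, and a function
$g\colon(y_k)\mapsto\sum_kg_k(y_k)$ with $g_k\in\Gamma_0(\RR)$. For a unit
vector $e$, write $a_k=s_ke$ for each row in $\RR e$, and define the
\emph{weighted graph in the direction} $e$ by
\begin{equation}
\mu_e=\sum_{k:\,a_k\in\RR e}s_k^2\,1_{s_k^{-1}\gra\partial g_k}.
\end{equation}

\begin{theorem}\label{t:separable}
Let $(L,g)$ and $(\tilde L,\tilde g)$ be separable pairs, possibly with
different numbers of rows, such that $L\cocomp g=\tilde L\cocomp\tilde g$ for
every $\gamma\in S$. Then:
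\begin{enumerate}
\item For every unit vector $e$, $\mu_e-\tilde\mu_e$ is a linear combination of
multiplicity functions of pencils.
\item Suppose that no set $\{\mu_e>0\}$ contains a spectral curve. Then, for
every $e$, there is $c_e\ge0$ such that
$\tilde\mu_e=\mu_e+c_e1_{\RR\times\{0\}}$.
\item Suppose that neither operator has two collinear rows, that no
$\gra\partial g_k$ is a line, and that no $\tilde g_k$ is constant. Then the
pairs have the same number of rows. After reordering, there are signs
$\sigma_k$ such that $\tilde a_k=\sigma_ka_k$ and $\tilde g_k$ is
$g_k(\sigma_k\,\cdot)$ plus a constant.
\end{enumerate}
\end{theorem}
\begin{proof}
If $a_k=s_ke$ and $h_k=s_k^{-2}g_k(s_k\,\cdot)$, then
$\env{\gamma}{g_k}(s_k\,\cdot)=s_k^2\,\env{\gamma}{h_k}$ and
$\gra\partial h_k=s_k^{-1}\gra\partial g_k$. Let $E$ contain one unit vector,
of either sign, from each line spanned by a row of $L$ or $\tilde L$. By
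Lemma~\ref{l:CC},
\begin{equation}\label{e:ridge}
(\forall\gamma\in S)(\forall x\in\HH)\quad
\sum_{e\in E}U_e\bigl(\gamma,\scal{x}{e}\bigr)=0,
\end{equation}
where $U_e$ is a linear combination of envelopes on $\RR$ with weighted graph
$\mu_e-\tilde\mu_e$.

(i): We separate the directions by the usual argument for ridge functions
\cite{BP}. Fix $e\in E$. For each other $e'\in E$, choose $u_{e'}\perp e'$ with
$\scal{u_{e'}}{e}=1$. Taking differences of \eqref{e:ridge} with the steps
$tu_{e'}$ removes all terms but one. It shows that the differences of order
$\operatorname{card}E-1$ of $U_e(\gamma,\cdot)$ vanish for every step $t$. This
continuous function is thus a polynomial, and its growth places it in $\Pol_2$.
Theorem~\ref{t:pencil} applies.

(ii): Represent $\mu_e-\tilde\mu_e$ as in the last sentence of
Theorem~\ref{t:pencil}. A curve with $c_j>0$ would lie in the closed set
$\{\mu_e>0\}$. So every $c_j$ is negative, and $\mu_e\le\tilde\mu_e$.
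Differentiate \eqref{e:ridge} at an accumulation point $\gamma_0>0$ of $S$. By
Lemma~\ref{l:flow}(iv),
\[
(\forall x\in\HH)\quad\sum_{e\in E}\sum_{p\in\RR}
p^2(\tilde\mu_e-\mu_e)\bigl(\scal{x}{e}-\gamma_0p,\,p\bigr)=0.
\]
All terms are nonnegative, so $\tilde\mu_e-\mu_e=\sum_j|c_j|\kappa_{A_j,B_j}$
vanishes off $\RR\times\{0\}$. This forces $A_j=B_j=0$.

(iii): If a single graph contains $\Sigma(A,B)$, then all the eigenvalues of
$xA+B$ coincide. They are then affine in $x$, and the graph is a line. So (ii)
applies. If $\mu_e=0$, a row of $\tilde L$ in $\RR e$ would carry a constant
function, which is excluded. Otherwise $\mu_e=s^21_G$, where $G$ is not a line,
and $\tilde\mu_e=\tilde s^{\,2}1_{\tilde G}$ with $G\subset\tilde G$. Maximal
monotonicity gives $G=\tilde G$, and it shows that $G$ does not contain
$\RR\times\{0\}$. Hence $c_e=0$ and $\tilde s=\pm s$, which is the claim.
\end{proof}

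\end{document}
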